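\documentclass{article}

\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{remark}{\textit{Remark}}[section]
\newtheorem{proposition}{\textit{Proposition}}[section]
\newtheorem{definition}{\textit{Definition}}[section]
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the absence of spurious optimality\\ in $\ell_1$ rank-one tensor decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof that $\ell_1$ rank-one symmetric tensor decomposition has no spurious local minima, for every order and every ground truth. Josz, Ouyang, Zhang, Lavaei and Sojoudi stated this result in 2018. Their argument was later found to have a gap, and the repairs that we know of treat only matrices. Our proof applies one stochastic matrix to a local minimum and uses the equality case of the triangle inequality. This reduces the problem to the univariate function $\tau \mapsto |\tau^d-1|$. No nonsmooth calculus is needed.
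\end{abstract}

\section{Introduction}
\label{sec:intro}

Low-rank matrices and tensors are often recovered by running a local search on their factors. For the least-squares loss, this practice is supported by theorems that exclude spurious local minima, meaning local minima that fail to be global \cite{bho2016,ge2016}. The $\ell_1$ loss is better suited to data with outliers, but it is not differentiable, so arguments based on gradients and Hessians do not carry over. The basic question for this loss concerns a fully observed, noiseless, symmetric tensor of rank one. The answer is the main result of Josz, Ouyang, Zhang, Lavaei and Sojoudi \cite[Proposition 1.1]{josz2018}, and our aim is to prove it from first principles.

\begin{proposition}
\label{prop:main}
Let $n,d \geqslant 1$ be integers and let $y \in \mathbb{R}^n$. Every local minimum on $\mathbb{R}^n$ of
\begin{equation}
f_1(x) := \sum_{i_1,\ldots,i_d=1}^n |x_{i_1} \cdots x_{i_d} - y_{i_1} \cdots y_{i_d}|
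\end{equation}
satisfies $f_1(x)=0$, and is therefore a global minimum.
\end{proposition}

The argument in \cite{josz2018} has two parts. Lemma 3.1 there confines the Clarke stationary points to a certain region by comparing the roots and the jumps of a set-valued staircase function. Lemma 3.2 there reduces the problem on that region to linear programs. It treats odd and even $d$ separately, using the Karush--Kuhn--Tucker conditions and a calculus of ``global functions''. As the authors report in \cite[Remark 1.1]{josz2018}, the proof of the first lemma is invalid. Their separate proof that $f_1$ has no spurious \emph{strict} local minima is unaffected.

Later work concerns matrices. Fattahi and Sojoudi \cite{fattahi2020} treat nonnegative factors, and Josz and Lai \cite{josz2022} treat rectangular factorizations. The closest works are those of Guan and So \cite{guan2024} and Josz and Lai \cite{josz2025}. For $d=2$, they determine the stationary points of $f_1$ and then exclude spurious second-order stationary points. The former splits the analysis into seven main cases. The latter is the simplest earlier proof for $d=2$ that we know of. It consists of three lemmas, which involve a case analysis of the staircase function, a test direction for the last case, and a second-order computation. We are not aware of a complete earlier proof for $d \geqslant 3$.

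The difficult step in \cite{josz2018,guan2024,josz2025} is to locate the stationary points. We avoid it by moving a local minimum slightly, using a linear map that fixes $y$ and cannot increase $f_1$. The new point is again a local minimum. If it is not global, then all the expressions inside the absolute values have the same strict sign there, and $f_1$ can be summed in closed form nearby. The argument is the same for every $d$.

Section \ref{sec:mixing} defines the linear map, Section \ref{sec:application} proves Proposition \ref{prop:main}, and Section \ref{sec:conclusion} concludes. The appendix, which the proof does not use, shows that the same idea also yields the stationary points.

\section{Notion of mixing matrix}
\label{sec:mixing}

Throughout, $I=(i_1,\ldots,i_d)$ and $J=(j_1,\ldots,j_d)$ range over $\{1,\ldots,n\}^d$. We write
\[
x_I := x_{i_1}\cdots x_{i_d}, \qquad r_I(x) := x_I - y_I, \qquad m(x) := x_1+\cdots+x_n .
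\]
We call the $r_I(x)$ the \textit{residuals}. Note that $f_1(x) = \sum_I |r_I(x)|$ and $\sum_I x_I = m(x)^d$. In this section we assume that
\begin{equation}
\label{eq:normal}
y_1,\ldots,y_n>0 \qquad \text{and} \qquad m(y)=1.
\end{equation}

\begin{definition}
For $0<t<1$, the \textit{mixing matrix} $A \in \mathbb{R}^{n\times n}$ is given by
\[
Ax := (1-t)\,x + t\,m(x)\,y, \qquad \text{that is,} \qquad A_{ij} = (1-t)\,\delta_{ij} + t\,y_i .
\]
\end{definition}

The residuals are nonlinear in $x$, but $A$ acts on them linearly.

\begin{proposition}[Mixing of residuals]
\label{prop:mixing}
The weights $A_{IJ} := A_{i_1j_1}\cdots A_{i_dj_d}$ are positive, satisfy $\sum_I A_{IJ}=1$ for every $J$, and
\begin{equation}
\label{eq:mixing}
r_I(Ax) = \sum_J A_{IJ}\, r_J(x) \qquad \text{for every } I \text{ and every } x \in \mathbb{R}^n .
\end{equation}
\end{proposition}

\begin{proof}
The entries of $A$ are positive and its columns sum to one, so $A_{IJ}>0$ and $\sum_I A_{IJ} = \prod_{k} \sum_i A_{ij_k} = 1$. Expanding the product gives $(Ax)_I = \sum_J A_{IJ}\,x_J$. Since $Ay=y$, we also have $y_I = \sum_J A_{IJ}\,y_J$. Subtracting gives \eqref{eq:mixing}.
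\end{proof}

These objects are classical. Up to transposition, $(A_{IJ})$ is the noise operator on a product probability space \cite[Chapter 8]{odonnell2014}. Inequality \eqref{eq:contraction} below is the familiar fact that a stochastic matrix does not increase the $\ell_1$ norm, and its equality case is a standard step in the proof of Perron's theorem \cite[Section 8.2]{horn2013}.

\section{Application to tensor decomposition}
\label{sec:application}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Suppose that $x$ is a local minimum with $f_1(x)>0$.

\medskip
\noindent\textit{Normalization.} If $y_i=0$, then $x_i=0$, for otherwise shrinking $x_i$ would decrease the term $|x_i|^d$ and increase no other. In particular $y \neq 0$, and we may delete the coordinates where $y$ vanishes. Multiplying each remaining pair $(x_i,y_i)$ by $\sgn(y_i)/\|y\|_1$ only rescales $f_1$ by a positive constant. We may thus assume \eqref{eq:normal}.

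\medskip
\noindent\textit{Mixing.} Choose $t>0$ so small that $z:=Ax$ lies in an open ball around $x$ on which $f_1 \geqslant f_1(x)$. By Proposition \ref{prop:mixing},
\begin{equation}
\label{eq:contraction}
f_1(z) ~=~ \sum_I \Big| \sum_J A_{IJ}\, r_J(x) \Big| ~\leqslant~ \sum_I \sum_J A_{IJ}\, |r_J(x)| ~=~ f_1(x).
\end{equation}
Hence equality holds, and $z$ is a local minimum too. Since the weights are positive, equality means that no two residuals at $x$ have opposite signs: there is $\sigma \in \{-1,1\}$ with $\sigma r_J(x) \geqslant 0$ for all $J$. These residuals are not all zero, so \eqref{eq:mixing} gives
\begin{equation}
\label{eq:strict}
\sigma\, r_I(z)>0 \qquad \text{for all } I.
\end{equation}

\noindent\textit{Reduction to one variable.} The strict inequalities \eqref{eq:strict} persist near $z$. With $c:=m(z)$, we therefore have, for all $s$ near $0$,
\begin{equation}
\label{eq:scalar}
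f_1(z+sy) ~=~ \sigma \sum_I r_I(z+sy) ~=~ \sigma\big((c+s)^d-1\big).
\end{equation}
This polynomial has a local minimum at $s=0$, so its derivative vanishes there, which forces $c=0$. Then $\sigma=-1$ because $f_1(z)>0$. But now $f_1(z+sy) = 1-s^d < f_1(z)$ for small $s>0$, a contradiction.
\end{proof}

\begin{remark}
The deletion of zero coordinates and the closed form of $f_1$ when the residuals share a sign already appear in \cite[Lemmas 3.1 and 3.2]{josz2018}. Replacing a local minimum by a less degenerate one of equal value is also a known device, used for instance for deep linear networks \cite{laurent2018}. Our contribution is to make this replacement with the mixing matrix. It shows at once that the residuals share a sign and that they can all be made nonzero.
\end{remark}

The works cited in Section \ref{sec:intro} also describe the stationary points of $f_1$. We did not need them, but a first-order version of \eqref{eq:contraction} determines them as well.

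\begin{proposition}[Stationary points]
\label{prop:stationary}
Let $d \geqslant 2$ and $y \in \mathbb{R}^n$. A point $x$ with $f_1(x)>0$ is Clarke stationary if and only if the following hold:
\begin{enumerate}
\item $x_i=0$ whenever $y_i=0$;
\item $x_I/y_I \leqslant 1$ whenever $y_I \neq 0$;
\item $\sum_i \sgn(y_i)\,x_i=0$, where $\sgn(0):=0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{subsec:stationary}. The case $d=2$ is \cite[Theorem 3.1]{guan2024} and \cite[Lemma 2]{josz2025}, and the ``if'' direction is noted in \cite[Remark 3.2]{josz2018}. The ``only if'' direction shows that the statement of \cite[Lemma 3.1]{josz2018} is correct.

\begin{remark}
For $d=2$, the second-order result of \cite{guan2024,josz2025} follows as in \cite[Lemma 3]{josz2025}. Conditions 1 and 2 give $|x_i| \leqslant |y_i|$, and these bounds persist on the segment from $x$ to $y$. Condition 3 then gives $f_1(x+s(y-x)) = (1-s^2)\|y\|_1^2$ for $0 \leqslant s \leqslant 1$, so $y-x$ is a direction of negative curvature.
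\end{remark}

\section{Conclusion}
\label{sec:conclusion}

After normalization, a positive stochastic matrix that fixes $y$ replaces each residual by a positive combination of all of them. If residuals of both signs are present, they partly cancel and the loss drops. Otherwise, unless the loss is already zero, we arrive at a point near which it equals $|m(\cdot)^d-1|$, and this function has no spurious local minima. These two observations prove the result for tensors of every order.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:stationary}}
\label{subsec:stationary}

We use the following chain rule \cite[Theorem 10.6]{rockafellar1998}. If $g$ is finite and convex and $r$ is continuously differentiable, then $g\circ r$ is regular and its Clarke subdifferential at $x$ is $\nabla r(x)^T \partial g(r(x))$. Thus $x$ is stationary if and only if there are $\Lambda_I \in [-1,1]$ with $\Lambda_I r_I(x) = |r_I(x)|$ and $\sum_I \Lambda_I \nabla r_I(x)=0$. By averaging over permutations of the $d$ indices, we may take $\Lambda$ symmetric. Writing $r_I$ for $r_I(x)$ and letting $K$ range over $\{1,\ldots,n\}^{d-1}$, the conditions become
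\begin{equation}
\label{eq:fermat}
\Lambda_I\, r_I = |r_I| \quad \text{for all } I, \qquad\qquad \sum_K \Lambda_{iK}\, x_K = 0 \quad \text{for all } i.
\end{equation}

($\Longleftarrow$) Take $\Lambda_I := -\sgn(y_I)$. Conditions 1 and 2 give the first equation in \eqref{eq:fermat}. Condition 3 gives the second, since $\sum_K \Lambda_{iK}\,x_K = -\sgn(y_i)\big(\sum_j \sgn(y_j)\,x_j\big)^{d-1}$.

($\Longrightarrow$) If $y_i=0$, multiplying the second equation by $x_i$ and using the first gives $\sum_K |x_i x_K|=0$, so $x_i=0$. This is condition 1. Deleting these coordinates preserves \eqref{eq:fermat}, and the rescaling in Section \ref{sec:application} preserves stationarity and conditions 2 and 3. We may therefore assume \eqref{eq:normal}. Since $\sum_j r_{jK} = m(x)\,x_K - y_K$, we obtain from \eqref{eq:fermat} that
\[
\sum_{i,j,K} y_i\, \Lambda_{iK}\, r_{jK} ~=~ -\sum_I \Lambda_I\, y_I ~=~ \sum_I \Lambda_I\, r_I ~=~ \sum_{i,j,K} y_i\, |r_{jK}|.
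\]
As $y_i>0$ and $|\Lambda_{iK}| \leqslant 1$, the outer sums agree term by term:
\begin{equation}
\label{eq:termwise}
\Lambda_{iK}\, r_{jK} = |r_{jK}| \qquad \text{for all } i,j,K.
\end{equation}

We claim that all the $\Lambda_I$ equal one sign $\sigma \in \{-1,1\}$. If $x=cy$ for some $c \in \mathbb{R}$, this holds because $r_I=(c^d-1)\,y_I$ and $c^d \neq 1$. Otherwise, for each $K$ the vector $(r_{jK})_j = x_K\,x - y_K\,y$ is nonzero, so by \eqref{eq:termwise} the number $\Lambda_{iK}$ is a sign that does not depend on $i$. By symmetry, $\Lambda$ depends on none of its indices, which proves the claim.

The second equation in \eqref{eq:fermat} now reads $\sigma\, m(x)^{d-1}=0$, which is condition 3. Summing the first gives $f_1(x) = \sigma\,(m(x)^d-1) = -\sigma$. Hence $\sigma=-1$ and $r_I \leqslant 0$ for all $I$, which is condition 2. \qed

\end{document}
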